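\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Bs}{B_{\star}}
\newcommand{\Bp}{B_{\star,\perp}}
\newcommand{\sbar}{\bar{\sigma}}

\title{Two telescoping sums show that overparametrized\\ first-order ANIL learns representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-agnostic meta-learning is thought to work because pretraining uncovers a representation common to all tasks. Y\"uksel, Boursier and Flammarion made this precise for first-order ANIL on a linear two-layer network with infinitely many tasks: even if the network is too wide, its hidden layer recovers the shared subspace and vanishes on the orthogonal complement. This work gives an elementary proof of their theorem, under weaker hypotheses, in less than two pages. The squared norm of the last layer decreases at each step by a fixed multiple of the squared norm of the predictor, so the predictor tends to zero by a telescoping sum. A second telescoping sum removes the orthogonal complement. What remains is a contraction with a vanishing error. We also show that our condition on the initial last layer has the optimal constant, and that a small outer step size allows a larger initial hidden layer.
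\end{abstract}

\section{Introduction}\label{sec:intro}

A learner with few samples from a task can compensate with experience from related tasks. Meta-learning stores this experience in a pretrained model. The MAML algorithm \citep{finn2017} trains an initialization so that a few gradient steps suffice on a new task. \citet{raghu2020} observed that these steps barely change the hidden representation, and introduced ANIL, which adapts only the last layer, or \emph{head}. Its first-order variant, FO-ANIL, also discards second derivatives during pretraining.

The theory of this pretraining is mostly developed for linear regression tasks whose parameters share a low-dimensional subspace. \citet{saunshi2020} treat a one-dimensional subspace for a related algorithm. \citet{collins2022} prove that MAML and ANIL recover a subspace of any dimension, if the width of the network equals that dimension and the initialization is partly aligned with the subspace. \citet{yuksel2024} remove both requirements for FO-ANIL, with infinitely many tasks and finitely many samples per task. They also identify the limiting scale of the hidden layer and show that the orthogonal complement is unlearned.

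Their proof, the only one we know, takes twelve lemmas and three corollaries. It expands the joint update of the two layers to control the predictor. It then encloses the Gram matrix of the hidden layer between two auxiliary matrix sequences, one of which follows a moving fixed point. The limit, in contrast, is easy to describe, which raises the question:
\begin{center}
\textit{Is there a simple reason why overparametrized FO-ANIL converges to the shared representation?}
\end{center}

\paragraph{Contributions.}
We give such a reason in the model of \citet{yuksel2024}, recalled in Section~\ref{sec:setting}. Section~\ref{sec:main} states their theorem under weaker hypotheses and outlines the new proof, which needs no recursion for the predictor and no comparison sequences. Section~\ref{sec:discussion} relates the argument to earlier work and gives two complements on the initialization. The complete proof is Appendix~\ref{app:proof}; it uses only basic linear algebra.

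\section{Problem setting}\label{sec:setting}

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices, and $\preceq$ is the Loewner order.

\subsection{Data distribution}

Let $1\le k<d$, and let $\Bs\in\R^{d\times k}$ and $\Bp\in\R^{d\times(d-k)}$ be such that $[\Bs\ \ \Bp]$ is an orthogonal matrix. Task $i$ has a parameter $w_{\star,i}\in\R^k$ and produces samples $(x,y)$ with $y=x^\top\Bs w_{\star,i}+z$.

\begin{assumption}[random design]\label{ass:random}
All features, noises and task parameters are independent. Features follow $\mathcal N(0,I_d)$, and noises are i.i.d.\ with mean zero and variance $\sigma^2$. The $w_{\star,i}$ are i.i.d.\ with mean zero and covariance $\Sigma_\star=cI_k$, where $c>0$.
\end{assumption}

We write $\sbar^2\coloneqq\mathrm{Tr}(\Sigma_\star)+\sigma^2$, so that $\sbar^2\ge c$.

\subsection{FO-ANIL algorithm}

The network is $x\mapsto x^\top Bw$, with hidden layer $B\in\R^{d\times k'}$, head $w\in\R^{k'}$ and width $k'\geq k$. It is trained with the loss $\frac12(y-x^\top Bw)^2$. At time $t$, the inner loop takes one gradient step of size $\alpha$ on the head, averaged over $m\ge1$ samples of task $i$, and obtains $w_{t,i}$. (Our $m$ is the $m_{\mathrm{in}}$ of \citealp{yuksel2024}.) The outer loop computes the gradient at $(B_t,w_{t,i})$ on fresh samples, averages it over the tasks, and applies it to $(B_t,w_t)$ with step size $\beta$.

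\subsubsection{Detailed iterations}

With infinitely many tasks the average is an expectation. Setting $G_t\coloneqq\alpha B_t^\top B_t$, the iterations are
\begin{align}
w_{t+1}&=\Big(I-\frac\beta\alpha\,G_t(I-G_t)\Big)w_t,\label{eq:w}\\
B_{t+1}&=B_t-\beta B_t\,\E[w_{t,i}w_{t,i}^\top]+\alpha\beta c\,\Bs\Bs^\top B_t,\label{eq:B}
\end{align}
where
\begin{equation}\label{eq:Eww}
\begin{aligned}
\E[w_{t,i}w_{t,i}^\top]={}&(I-G_t)w_tw_t^\top(I-G_t)+\alpha^2c\,B_t^\top\Bs\Bs^\top B_t\\
&+\frac{\alpha^2}{m}B_t^\top\Big(B_tw_tw_t^\top B_t^\top+c\,\Bs\Bs^\top+\big(\|B_tw_t\|^2+\sbar^2\big)I\Big)B_t .
\end{aligned}
\end{equation}
The theorem of \citet{yuksel2024} is a statement about this deterministic recursion. Appendix~\ref{app:iterations} rederives the recursion for completeness.

\section{Learning a good representation}\label{sec:main}

\begin{thm}\label{thm:main}
Suppose that the step sizes satisfy
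\begin{equation}\label{eq:steps}
0<\beta\le\alpha,\qquad \alpha\beta\Big(c+\frac{\sbar^2}{m+1}\Big)\le\frac14,
\end{equation}
that $\Bs^\top B_0$ has rank $k$, and that
\begin{equation}\label{eq:init}
\alpha\|\Bs^\top B_0\|^2\le\frac{m}{m+1},\qquad
\alpha\|\Bp^\top B_0\|^2<\frac1{m+1},\qquad
\|w_0\|^2<\alpha c .
\end{equation}
Then the iterates \eqref{eq:w}--\eqref{eq:Eww} satisfy
\begin{gather*}
\lim_{t\to\infty}\Bp^\top B_t=0,\qquad\qquad \lim_{t\to\infty}B_tw_t=0,\\
\lim_{t\to\infty}\Bs^\top B_tB_t^\top\Bs=\Lambda_\star\coloneqq\frac1\alpha\,\frac m{m+1}\bigg(I_k-\Big(\frac{m+1}{\sbar^2}\Sigma_\star+I_k\Big)^{-1}\bigg).
\end{gather*}
\end{thm}

These are the conclusions of \citet{yuksel2024}, and both forms of their hypotheses imply ours.
\begin{itemize}
\item Their Theorem~1 assumes the same rank condition, $\beta\le\alpha$, and, up to universal constants, $\alpha\|B_0\|^2\lesssim\min(1/m,\,m/\sbar^2)$, $\|w_0\|^2\lesssim\alpha c$ and $\alpha\lesssim1/\sbar$. Taking the three constants equal to $1/3$ gives \eqref{eq:steps} and \eqref{eq:init}.
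\item Their Theorem~2 makes the constants explicit. Besides the rank condition and $\beta\le\alpha$, its hypotheses include $\alpha\|B_0\|^2\le c_1/(m+1)$ with $c_1<1$, the bound $\|w_0\|^2\le\alpha c_2$ with a constraint that forces $0<c_2<c$, and $6\alpha\beta\big(c+\frac{c_2+\sbar^2}{m+1}\big)\le1$. These again give \eqref{eq:steps} and \eqref{eq:init}. Its two other step size conditions are not needed.
\end{itemize}

The proof, in Appendix~\ref{app:proof}, has three parts.
\begin{enumerate}
\item \emph{The iterates are bounded.} The head and the block $\Bp^\top B_t$ are multiplied by contractions. After rescaling, $\Bs^\top B_{t+1}$ is the midpoint of two matrices of norm at most one. As a result, $G_t\preceq(1-\varepsilon)I$ for a fixed $\varepsilon>0$.
\item \emph{Two sums telescope.} By \eqref{eq:w}, $\|w_t\|^2$ then drops by at least $\beta\varepsilon\|B_tw_t\|^2$ at each step. Hence $\sum_t\|B_tw_t\|^2$ is finite, however the hidden layer moves. The same reasoning applies to $\Bp^\top B_t$, and the first two limits follow.
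\item \emph{The rest contracts.} The block $\Bs^\top B_t$ is multiplied by invertible matrices, so it never loses rank. We can therefore wait until the quantities of the second part are small. From then on, the block stays away from singular matrices, and the distance from its Gram matrix to $\Lambda_\star$ contracts up to a vanishing error.
\end{enumerate}

\section{Discussion}\label{sec:discussion}

\paragraph{Relation to earlier arguments.}
From \citet{yuksel2024} we keep the splitting of $B_t$ into two blocks, the plan of bounding these blocks and the head by a joint induction, and the one-step inequality \eqref{eq:decayD} for the orthogonal block. They also show that $\|w_t\|$ is non-increasing, but use this only as a bound. Summing the decrements of a monotone quantity is a standard device in optimization. Our last part follows a pattern known from matrix factorization: bound the largest singular value from above and the smallest from below, then contract the residual. We took it from \citet{jain2017}; see \citet{chen2023} for a low-rank version with signal and noise blocks.

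\paragraph{Where the savings come from.}
The midpoint identity replaces the upper comparison sequence of \citet{yuksel2024}. Preservation of rank, followed by a single constant lower bound, replaces their lower comparison sequence and its moving fixed points. Their lemma on order-preserving matrix maps is then unnecessary.

Telescoping $\|w_t\|^2$ replaces their expansion of $\Bs^\top B_{t+1}w_{t+1}$, and this also repairs a step. When $\Bp^\top B_t=0$, their Appendix~C.1 bounds $\|B_{t+1}w_{t+1}\|/\|B_tw_t\|$ by $1-\frac{\beta}{4\alpha}+\alpha\beta c$, which is at most one under their hypotheses. But take $k=k'=1$, $B_0=s\Bs$ and $0<w_0^2<\alpha c$. As $s\to0$, the ratio at $t=0$ tends to $1+\alpha\beta c-\beta w_0^2>1$. The predictor can thus grow before it decays, which the telescoping sum allows.

\paragraph{Initialization regime.}
The constant in the condition $\|w_0\|^2<\alpha c$ cannot be increased.

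\begin{prop}\label{prop:sharp}
Let $k=k'=1$, assume \eqref{eq:steps}, and let $\alpha c<w_0^2\le2\alpha c$. If $B_0=s\Bs$ with $s>0$ small enough, then $B_t\to0$.
\end{prop}

\citet{yuksel2024} expect that the factor $1/m$ in their bound on $\|B_0\|^2$ is not necessary. We confirm this for small outer step sizes, by changing only the first part of the proof.

\begin{prop}\label{prop:large}
If in addition $\alpha\beta c^2\le\sbar^2/(m+1)$, then Theorem~\ref{thm:main} holds with the first two conditions of \eqref{eq:init} replaced by $\alpha\|B_0\|^2\le m/(m+1)$.
\end{prop}

Both propositions are proved in Appendix~\ref{app:props}. Neither is used for Theorem~\ref{thm:main}.

\paragraph{Limitations.}
Like the original result, Theorem~\ref{thm:main} is asymptotic and concerns infinitely many centered, isotropic tasks. Isotropy makes the update of $\Bs^\top B_t$ a multiplication on the right, which underlies both the midpoint identity and the preservation of rank. We do not address the extension to a general $\Sigma_\star$ conjectured by \citet{yuksel2024}.

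\section{Conclusion}

The convergence of overparametrized FO-ANIL does not require tracking its three limits together. Once the iterates are bounded, the predictor and the orthogonal block vanish because each is controlled by the decrements of a nonnegative, non-increasing quantity. The shared block then follows a cubic recursion with a vanishing perturbation. It would be interesting to know whether the limits can be separated in the same way for anisotropic tasks or for MAML.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

Let $\kappa\coloneqq\alpha(m+1)/m$ and define
\[
C_t\coloneqq\sqrt\kappa\,\Bs^\top B_t,\qquad
D_t\coloneqq\sqrt\kappa\,\Bp^\top B_t,\qquad
p\coloneqq\alpha\beta c,\qquad
r\coloneqq\frac{\alpha\beta\sbar^2}{m+1},\qquad
q\coloneqq p+r .
\]
Then $G_t=\frac m{m+1}(C_t^\top C_t+D_t^\top D_t)$. With $M_t\coloneqq\beta\,\E[w_{t,i}w_{t,i}^\top]$, equations \eqref{eq:B} and \eqref{eq:Eww} become
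\begin{equation}\label{eq:CD}
C_{t+1}=C_t\big((1+p)I-M_t\big),\qquad D_{t+1}=D_t(I-M_t),\qquad M_t=q\,C_t^\top C_t+U_t,
\end{equation}
where $U_t$ is the following sum of positive semidefinite matrices:
\begin{equation}\label{eq:U}
U_t\coloneqq r\,D_t^\top D_t+\beta(I-G_t)w_tw_t^\top(I-G_t)+\frac\beta m\,G_tw_tw_t^\top G_t+\frac\beta m\,(w_t^\top G_tw_t)\,G_t .
\end{equation}
The hypotheses give
\[
p,r>0,\qquad q\le\tfrac14,\qquad \|C_0\|\le1,\qquad \|D_0\|^2<\tfrac1m,\qquad \beta\|w_0\|^2<p .
\]
In particular, $\varepsilon\coloneqq1-\frac m{m+1}(1+\|D_0\|^2)$ is positive.

\subsection{Regularity conditions}

\begin{lem}\label{lem:bounded}
For all $t$,
\[
\|C_t\|\le1,\qquad \|D_t\|\le\|D_0\|,\qquad \|w_t\|\le\|w_0\|,\qquad G_t\preceq(1-\varepsilon)I,\qquad 0\preceq M_t\preceq I .
\]
\end{lem}

\begin{proof}
The first three bounds hold at time $0$. Assume them at time $t$. The fourth follows from the definition of $\varepsilon$. Each of the last three terms of \eqref{eq:U} then has norm at most $\beta\|w_t\|^2\le p$. Hence $\|M_t\|\le q+r+3p\le4q\le1$, which gives the fifth.

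Both $I-M_t$ and $I-\frac\beta\alpha G_t(I-G_t)$ thus lie between $0$ and $I$, so $\|D_{t+1}\|\le\|D_t\|$ and $\|w_{t+1}\|\le\|w_t\|$. To bound $C_{t+1}$, let $K_t\coloneqq M_t-p\,C_t^\top C_t=r\,C_t^\top C_t+U_t$ and write
\[
C_{t+1}=\tfrac12\,C_t(I-2K_t)+\tfrac12\,C_t\big(I+2p(I-C_t^\top C_t)\big).
\]
Since $0\preceq K_t\preceq I$, we have $\|C_t(I-2K_t)\|\le1$. The singular values of $C_t\big(I+2p(I-C_t^\top C_t)\big)$ are $s+2ps(1+s)(1-s)$, where $s\in[0,1]$ runs over those of $C_t$. They are at most $s+(1-s)=1$, because $2ps(1+s)\le4p\le1$. So $\|C_{t+1}\|\le1$.
\end{proof}

\subsection{Unlearning the orthogonal complement and learning the task mean}

\begin{lem}\label{lem:telescope}
$B_tw_t\to0$ and $D_t\to0$.
\end{lem}

\begin{proof}
If $0\preceq A\preceq I$, then $(I-A)^2\preceq I-A$. By Lemma~\ref{lem:bounded}, we may apply this to $A=\frac\beta\alpha G_t(I-G_t)\succeq\beta\varepsilon B_t^\top B_t$ and to $A=M_t\succeq rD_t^\top D_t$. We obtain
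\begin{align}
\|w_{t+1}\|^2&\le\|w_t\|^2-\beta\varepsilon\|B_tw_t\|^2,\label{eq:decayw}\\
D_{t+1}D_{t+1}^\top&\preceq D_tD_t^\top-r\,(D_tD_t^\top)^2 .\label{eq:decayD}
\end{align}
Summing \eqref{eq:decayw} and the trace of \eqref{eq:decayD} over $t$ shows that $\sum_t\|B_tw_t\|^2$ and $\sum_t\|D_t\|^4$ are finite.
\end{proof}

\subsection{Feature learning}

The iterates are bounded and $B_tw_t\to0$, so $G_tw_t\to0$ and $C_tw_t\to0$. As also $D_t\to0$, equation \eqref{eq:U} gives $U_t=\beta w_tw_t^\top+o(1)$. Therefore
\begin{equation}\label{eq:Ulimit}
C_tU_t\to0\qquad\text{and}\qquad\limsup_{t\to\infty}\|U_t\|\le\beta\|w_0\|^2<p .
\end{equation}
Let $Z_t\coloneqq q\,C_tC_t^\top\in\R^{k\times k}$. Its eigenvalues lie in $[0,\frac14]$.

\begin{lem}\label{lem:floor}
There are $\delta>0$ and $T$ such that $Z_t\succeq\delta I$ for all $t\ge T$.
\end{lem}

\begin{proof}
By \eqref{eq:Ulimit}, there are $\delta>0$ and $T$ with $U_t\preceq(p-\delta)I$ for all $t\ge T$. Each factor $(1+p)I-M_t\succeq pI$ in \eqref{eq:CD} is invertible, so $C_T$ has rank $k$, like $C_0$. Decreasing $\delta$ if necessary, we may assume $Z_T\succeq\delta I$.

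Let $t\ge T$ and suppose $Z_t\succeq\delta I$. The symmetric matrix $A=pI-M_t$ satisfies $A\succeq\delta I-q\,C_t^\top C_t$. Hence
\[
Z_{t+1}=q\,C_t(I+A)^2C_t^\top\succeq q\,C_t(I+2A)C_t^\top\succeq Z_t+2Z_t(\delta I-Z_t).
\]
The eigenvalues of the right-hand side are $z+2z(\delta-z)$, where $z\in[\delta,\frac14]$ runs over those of $Z_t$. This function of $z$ is increasing on $[\delta,\frac14]$ and equals $\delta$ at $z=\delta$. So $Z_{t+1}\succeq\delta I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:telescope} gives the first two limits. For the third, let $E_t\coloneqq pI-Z_t$. By \eqref{eq:CD}, $C_{t+1}=(I+E_t)C_t-C_tU_t$. Since $E_t$ commutes with $Z_t$, \eqref{eq:Ulimit} gives $Z_{t+1}=(I+E_t)^2Z_t+o(1)$, that is,
\[
E_{t+1}=\big(I-Z_t(2I+E_t)\big)E_t+o(1).
\]
For $t\ge T$, the symmetric matrix $Z_t(2I+E_t)$ has eigenvalues $z(2+p-z)$ with $z\in[\delta,\frac14]$, by Lemma~\ref{lem:floor}. These lie in $[\delta,1]$, so
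\[
\|E_{t+1}\|\le(1-\delta)\|E_t\|+o(1).
\]
The finite number $L=\limsup_t\|E_t\|$ thus satisfies $L\le(1-\delta)L$, and $L=0$. We conclude that
\[
\Bs^\top B_tB_t^\top\Bs=\frac{Z_t}{\kappa q}\;\longrightarrow\;\frac p{\kappa q}\,I_k
=\frac1\alpha\,\frac m{m+1}\,\frac{(m+1)c}{(m+1)c+\sbar^2}\,I_k=\Lambda_\star .\qedhere
\]
\end{proof}

\section{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:large}}\label{app:props}

We keep the notation of Appendix~\ref{app:proof}.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Here $D_t=0$ for all $t$, and $C_t,G_t,M_t,w_t$ are scalars. Write $\beta w_0^2=p+2\gamma$, with $0<\gamma\le p/2\le1/8$. Take $s$ so small that
\[
C_0^2\le\gamma\qquad\text{and}\qquad\beta w_0^2\,(1-C_0^2/\gamma)^2\ge p+\gamma .
\]
We show by induction that $|C_t|\le(1-\gamma)^tC_0$. If this holds up to time $t$, then $\sum_{j\le t}G_j\le C_0^2/\gamma\le1$. By \eqref{eq:w}, $(1-G_j)|w_j|\le|w_{j+1}|\le|w_j|$ for $j\le t$. Hence $|w_t|\le|w_0|$ and
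\[
(1-G_t)|w_t|\ge|w_0|\prod_{j\le t}(1-G_j)\ge|w_0|\,(1-C_0^2/\gamma).
\]
Now \eqref{eq:CD} and \eqref{eq:U} give $p+\gamma\le M_t\le q+6p$. Thus $-\frac12\le1+p-M_t\le1-\gamma$, and $|C_{t+1}|\le(1-\gamma)|C_t|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:large}]
Let $Y_t\coloneqq\sqrt\kappa\,B_t$. The new hypotheses are $p^2\le r$ and $\|Y_0\|\le1$. Assume $\|Y_t\|\le1$ and $\|w_t\|\le\|w_0\|$. Then $\|C_t\|,\|D_t\|\le1$ and $G_t\preceq\frac m{m+1}I$. As in Lemma~\ref{lem:bounded}, it follows that $r\,C_t^\top C_t\preceq K_t\preceq M_t\preceq I$ and $\|w_{t+1}\|\le\|w_t\|$. Since $C_t^\top=Y_t^\top\Bs$, equation \eqref{eq:B} factors as
\[
Y_{t+1}=Y_t(I-M_t)+p\,\Bs C_t
=\begin{bmatrix}Y_t& I-Y_tY_t^\top\end{bmatrix}
\begin{bmatrix}I-K_t\\ p\,\Bs C_t\end{bmatrix}.
\]
Both factors have norm at most one, because
\[
Y_tY_t^\top+(I-Y_tY_t^\top)^2\preceq I,\qquad
(I-K_t)^2+p^2C_t^\top C_t\preceq I-K_t+r\,C_t^\top C_t\preceq I .
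\]
So $\|Y_{t+1}\|\le1$. By induction, all conclusions of Lemma~\ref{lem:bounded} hold with $\varepsilon=1/(m+1)$. The rest of Appendix~\ref{app:proof} applies unchanged.
\end{proof}

\section{Derivation of the iterations}\label{app:iterations}

Let $u\coloneqq B_tw_t-\Bs w_{\star,i}$, which has mean $B_tw_t$ and covariance $c\,\Bs\Bs^\top$. The inner step is $w_{t,i}=w_t-\alpha B_t^\top\bar g$. Here $\bar g$ is the average of $m$ copies of $g=(x^\top u-z)x$, independent given $u$. The Gaussian fourth moments $\E[x_ax_bx_ex_f]=\delta_{ab}\delta_{ef}+\delta_{ae}\delta_{bf}+\delta_{af}\delta_{be}$ give $\E[(x^\top u)^2xx^\top\mid u]=2uu^\top+\|u\|^2I$. Hence
\[
\E[g\mid u]=u,\qquad \Cov(g\mid u)=uu^\top+(\|u\|^2+\sigma^2)I ,
\]
and, by the law of total covariance,
\[
\Cov(\bar g)=c\,\Bs\Bs^\top+\frac1m\Big(B_tw_tw_t^\top B_t^\top+c\,\Bs\Bs^\top+\big(\|B_tw_t\|^2+\sbar^2\big)I\Big).
\]
Together with $\E[w_{t,i}]=(I-G_t)w_t$, this is \eqref{eq:Eww}.

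Averaged over the fresh samples, the outer gradients with respect to $w$ and $B$ are $B_t^\top(B_tw_{t,i}-\Bs w_{\star,i})$ and $(B_tw_{t,i}-\Bs w_{\star,i})w_{t,i}^\top$. Taking expectations, with $\E[w_{\star,i}]=0$ and $\E[w_{\star,i}w_{t,i}^\top]=\alpha c\,\Bs^\top B_t$, gives \eqref{eq:w} and \eqref{eq:B}.

\end{document}
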